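# Mirrored Sampling With Positive Recombination Weights Attains the Optimal Convergence Rate (ln d)/d

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best known convergence rate of evolution strategies (ESs) with positive recombination weights on spherical functions in large dimension $d$ is $0.390/d$ per evaluation. With negative weights it is $0.5/d$. This paper raises the rate to $(\ln d-O(\ln\ln d))/d$ with fixed positive weights. The new ingredient is *graded mirroring*, which follows $d$ orthogonal mutations by $o(d)$ mirrored ones. The rate is optimal, including its leading constant, among isotropic rank-based strategies that sample a bounded number of batches per iteration, whatever their population size and update rule. It does not require knowing the distance to the optimum. We also prove the conjecture behind the value $0.390$, show that selective mirroring of orthogonal mutations has optimal rate $(\frac13+o(1))(\ln d)/d$, and determine the optimal rate for population sizes $\alpha d$ with $\alpha<1$.

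**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

An evolution strategy can gain speed when its offspring are allowed to depend on one another. Auger, Brockhoff and Hansen [2] showed this for weighted recombination. They mirror the worst offspring through the parent (*selective mirroring*) and keep the better point of each pair (*pairwise selection*). Their Theorem 4 gives the convergence rate CR per evaluation on spherical functions as $d\to\infty$. For large populations and positive weights, their Conjecture 1 puts the best value of $d\cdot\mathrm{CR}$ at $0.390$. Without mirroring, the value is $0.25$ for positive weights and $0.5$ for Arnold's signed weights [1].

Other dependent samples have been studied by Teytaud, Gelly and Mary [12] and by Wang, Emmerich and Bäck [13], who combined mirroring with orthogonal mutations. Outside weighted recombination, a gradient direction can be found to accuracy $\varepsilon$ with $\Theta(d\ln(1/\varepsilon))$ comparisons [10]. Pan, Xia and Chan [8] recover it from one ranking of $O(L+\sqrt{L/\varepsilon})$ mirrored points, where $L\approx d\ln(\sqrt d/\varepsilon)$, by solving the ranking inequalities. Both guarantees reduce the logarithm of the error by $O(1/d)$ per evaluation. The faster strategy of Glasmachers [5] uses function values. For rankings, the counting bounds of Teytaud and Gelly [11] and of Fournier and Teytaud [4] leave room for a further factor of order $\ln d$.

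Here we show that weighted recombination with fixed positive weights can gain this entire factor. Only the sampling has to change. We obtain

- a mirrored ES with $d\cdot\mathrm{CR}\ge\ln d-7\ln\ln d$ for large $d$ (Theorem 5, the main result), against an upper bound of $\ln d+O(1)$ (Theorem 1),
- the same rate with a step-size found from comparisons alone (Theorem 6),
- a proof of Conjecture 1 of [2] (Corollary 1) and the optimal rates of the algorithm of [2] with orthogonal mutations (Theorem 3), and
- a strategy with positive weights that is asymptotically optimal for every population size $\alpha d$ with $\alpha<1$ (Corollary 2).

Section 2 defines the algorithms and Section 3 derives their convergence rates. Section 4 evaluates the bounds in small dimension, and Section 5 discusses what remains open.

**Notations.** Throughout, $d\ge2$, $\ell=\ln d$, and ranks run from worst to best. The canonical basis vectors are $e_i$. For a vector $x$, $x^+$ is its coordinatewise positive part and $\operatorname{sort}(x)$ its increasing rearrangement. Both maps are 1-Lipschitz. The standard normal density and distribution function are $\varphi$ and $\Phi$. For a standard normal vector $\mathcal N\in\mathbb R^n$, let
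$$a=a^{(n)}=E\operatorname{sort}(\mathcal N),\qquad V_n=E\|\operatorname{sort}(\mathcal N)-a\|^2=n-\|a\|^2 .$$
The $a_i$ increase and satisfy $a_i=-a_{n+1-i}$.

## 2. DEPENDENT SAMPLING AND WEIGHTED RECOMBINATION

### 2.1 Rank-Based Strategies

We minimize a spherical function $h(\|x\|)$ with $h$ strictly increasing, starting from $X_0\ne0$. As in [2], the step-size is scale-invariant, that is, proportional to $\|X_k\|$. Section 3.5 removes this assumption.

A *rank-based strategy with $\lambda$ offspring and $s$ batches* draws, at iteration $k$, a fresh uniformly distributed orthogonal matrix $O_k$ and a fresh independent random seed. It evaluates the offspring
$$X_k+\|X_k\|O_kz_i,\qquad i=1,\dots,\lambda,$$
in $s$ consecutive batches. The vectors $z_i$ of a batch are functions of the seed and of the joint ranking of the earlier batches of this iteration. Ties are broken by index. The new parent is
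$$X_{k+1}=X_k+\|X_k\|O_kS,$$
where $S$ is any function of the seed and the final ranking with $E\ln(1+\|S\|)<\infty$. All algorithms analyzed in [2] have this form with $s\le2$.

*Recombination with positive weights* means $S=\sum_iw_iz_{(i)}$, where the $z_{(i)}$ are the offspring, or the survivors of pairwise selection, in rank order. The weights $w_i\ge0$ are fixed in advance and sum to one.

The three strategies below use such recombination. In each of them, all $z_i$ have the same length $\sigma$, so that their lengths do not disturb the ranking.

### 2.2 Selective Mirroring of Orthogonal Mutations

Let $0\le m\le n\le d$. The first batch is $\sigma e_1,\dots,\sigma e_n$. The second consists of the negatives of its $m$ worst members. The better member of each mirrored pair is kept, and the $n$ survivors are recombined. This is the algorithm of [2] with orthogonal directions, as in [13], and constant mutation length.

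### 2.3 Simplex Sampling

A mirrored pair is a regular simplex with two vertices. For $2\le\lambda\le d+1$, we use instead the $\lambda$ vertices of a centered regular simplex, a design familiar from Monte Carlo estimation [9]. The vertices sum to zero, so a constant can be added to all weights without changing the step.

Identify a $(\lambda-1)$-dimensional subspace of $\mathbb R^d$ with $H=\{x\in\mathbb R^\lambda:\sum_ix_i=0\}$. With $a=a^{(\lambda)}$, put
$$z_i=\frac{2\lambda a_\lambda}{\sqrt d}\Big(e_i-\frac1\lambda\mathbf 1\Big),\qquad w_i=\frac1\lambda\Big(1+\frac{a_i}{2a_\lambda}\Big)>0 .\tag{1}$$

### 2.4 Graded Mirroring

The rank of an orthogonal offspring is a noisy measure of its quality, because the competing offspring are random. Graded mirroring inserts mirrored pairs whose qualities are nearly equally spaced. They add to the rank of each orthogonal offspring a term that is linear in its quality, up to rounding.

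With weights linear in the rank, these terms recombine to the direction of the optimum. The other terms add up, almost exactly, to a vector $P$ that is known after the first batch. We cancel $P$ by sampling its mirror image.

For large $d$, the parameters are
$$\delta=\ell^4/d,\qquad M=\lfloor d/\ell^3\rfloor,\qquad T=M\delta=\ell-o(1),\qquad t_j=j\delta\quad(-M\le j\le M).$$
Let $a=a^{(d)}$. Fix disjoint triples $I_{-M},\dots,I_M$ of consecutive integers in $[d/3,2d/3]$. For each $j$, fix a unit vector $\pi_j\in\mathbb R^d$ that is supported on $I_j$ and orthogonal to both $a$ and $\mathbf 1$.

---
**Algorithm 1.** One iteration of the ES with graded mirroring

1. Evaluate $\sigma e_1,\dots,\sigma e_d$. Let $u_1,\dots,u_d$ be the vectors $e_i$ ordered from worst to best.
2. Set $g=\sum_ia_iu_i/\|a\|$, $\ p_j=\sum_i[\pi_j]_iu_i$, and
$$P=\sum_{i=1}^d(d+2M+i)\,u_i+\frac1{\sqrt d}\Big(4\delta\sum_{j=-M}^Mj^2+\frac{d(T^2-1)}{\delta}\Big)g .$$
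3. As second batch, evaluate the pairs $\sigma v_j^+,\sigma v_j^-$ for $|j|\le M$, where
$$v_j^\pm=\frac{t_j}{\sqrt d}\,g\pm\sqrt{1-t_j^2/d}\;p_j ,$$
and $K=\lceil\|P\|/d\rceil$ copies of $-\sigma P/\|P\|$.
4. Rank all $\lambda=d+4M+2+K$ offspring. Recombine them with the weights $w=\omega/\Omega$, where
$$\omega=\big(\underbrace{\|P\|/K,\dots,\|P\|/K}_{K},\ d,\ d+1,\ \dots,\ d+\lambda-K-1\big),\qquad\Omega=\sum_i\omega_i .$$

The step-size is $\sigma=\delta\,\Omega/(2\sqrt d)$.

---

The coordinates of $P$ in the orthonormal basis $(u_i)$ are deterministic. Hence $\|P\|$, $K$, $\lambda$, $w$ and $\sigma$ depend on $d$ only. The weights are strictly positive, and a better offspring never has a smaller weight. The vectors $g,p_{-M},\dots,p_M$ are orthonormal, so each $v_j^\pm$ is a unit vector.

## 3. CONVERGENCE RATES ON SPHERICAL FUNCTIONS

Following [2], a strategy has convergence rate CR if
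$$-\frac1{\lambda k}E\ln\frac{\|X_k\|}{\|X_0\|}=\mathrm{CR}\quad\text{for all }k\ge1,\qquad-\frac1{\lambda k}\ln\frac{\|X_k\|}{\|X_0\|}\to\mathrm{CR}\quad\text{almost surely}.\tag{2}$$

In rotated coordinates, the direction of the optimum is $\theta=-O_k^\top X_k/\|X_k\|$. It is uniform on the unit sphere and independent of the past. We write $\theta=G/\|G\|$ with $G$ standard normal in $\mathbb R^d$, so that $\|G\|$ is independent of $\theta$. Offspring are ranked by $\|\theta-z_i\|$. For offspring of equal length, a larger $\langle z_i,\theta\rangle$ is therefore better.

We use one result on order statistics, due to Bobkov and Ledoux [3, Corollary 6.14]. The empirical quantile function $Q_n$ of $n\ge3$ independent standard normal variables satisfies $E\int_0^1(Q_n-\Phi^{-1})^2\le C(\ln\ln n)/n$, with $C$ an absolute constant. Splitting the left side into variance and squared bias gives
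$$\frac{V_n}n+\int_0^1\big(a^{(n)}_{\lceil nt\rceil}-\Phi^{-1}(t)\big)^2dt\le C\,\frac{\ln\ln n}n .\tag{3}$$

### 3.1 General Rank-Based Strategies

We begin with the upper bounds against which the algorithms will be measured. The counting of rankings follows [4, 11]. Theorem 1(b) uses the standard argument that unexplored directions remain uniformly distributed; see [7] for related bounds on isotropic search.

**LEMMA 1.** *Let $B=\lambda^{\min(\lambda,2sd)}$. Every rank-based strategy satisfies*
$$\Pr(\|\theta-S\|\le t)\le B\,t^{d-1}\qquad(0<t<1),\tag{4}$$
*and (2) holds with $\mathrm{CR}=-\frac1\lambda E\ln\|\theta-S\|$.*

PROOF. Fix the seed. Two offspring $z\ne z'$ change order on the hyperplane $2\langle z-z',\theta\rangle=\|z\|^2-\|z'\|^2$, which is a null set for $\theta$. Given the earlier rankings, the ranking after the next batch is thus constant on each cell of an arrangement of $J\le\binom\lambda2$ hyperplanes. There are at most $\sum_{i\le d}\binom Ji\le(J+1)^d\le\lambda^{2d}$ cells. Outside a null set, $S$ therefore takes at most $\min(\lambda!,\lambda^{2sd})\le B$ values.

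A ball of radius $t<1$ meets the unit sphere within a cap of angular radius $\arcsin t$. Such a cap has probability at most $t^{d-1}$, since
$$\int_0^t\frac{x^{d-2}\,dx}{\sqrt{1-x^2}}\le t^{d-1}\int_0^1\frac{x^{d-2}\,dx}{\sqrt{1-x^2}} .$$
This proves (4) and shows that $\ln\|\theta-S\|$ is integrable. The ratios $\|X_{k+1}\|/\|X_k\|$ are independent copies of $\|\theta-S\|$, so (2) follows from the law of large numbers. □

**THEOREM 1.** *Every rank-based strategy with $\lambda$ offspring and $s$ batches satisfies*

*(a)* $\ \mathrm{CR}\le\dfrac{\ln(2sd)+1}{d-1}$,

*(b)* $\ \mathrm{CR}\le-\dfrac1{2\lambda}\ln\Big(1-\dfrac\lambda{d-2}\Big)\ $ *if $\lambda\le d-3$.*

PROOF. (a) By (4),
$$\lambda\,\mathrm{CR}\le\int_0^\infty\min\big(1,Be^{-(d-1)x}\big)\,dx=\frac{\ln B+1}{d-1}.$$
Moreover $\ln B\le\lambda\ln(2sd)$. This is clear for $\lambda\le2sd$, and for larger $\lambda$ it holds because $(\ln x)/x$ decreases on $[4,\infty)$.

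(b) Fix the seed. Gram–Schmidt orthonormalization, completed by a fixed rule in case of linear dependence, gives orthonormal $q_1,\dots,q_\lambda$ with $z_i\in\operatorname{span}(q_1,\dots,q_i)$. Each $q_i$ is a function of the products $\langle q_j,\theta\rangle$ with $j<i$, and $S$ is a function of all $\lambda$ products.

By induction and rotation invariance, these products are distributed as $\lambda$ fixed coordinates of $\theta$. Given the products, the component $\theta^\perp$ orthogonal to all $q_i$ is uniform on a sphere of some radius $R$ in a space of dimension $d-\lambda\ge3$. On that space, the conditional expectation of $\ln\|\theta^\perp-x\|$ is a radial subharmonic function of $x$, so it is smallest at $x=0$.

As $\|\theta-S\|\ge\|\theta^\perp-S^\perp\|$, Jensen's inequality gives, with independent chi-square variables,
$$\lambda\,\mathrm{CR}\le-E\ln R\le\tfrac12\ln E R^{-2}=\tfrac12\ln\Big(1+E\frac{\chi^2_\lambda}{\chi^2_{d-\lambda}}\Big)=\tfrac12\ln\frac{d-2}{d-\lambda-2}.\qquad\square$$

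By (b), the limit of $d\cdot\mathrm{CR}$ cannot exceed $1/2$ when $\lambda=o(d)$. Any larger rate needs a population of order at least $d$.

### 3.2 Selective Mirroring

Define the 1-Lipschitz map $\Psi_m(x)=\operatorname{sort}(|x_1|,\dots,|x_m|,x_{m+1},\dots,x_n)$, and put
$$Z=\Psi_m\big(\operatorname{sort}(G_1,\dots,G_n)\big),\qquad A(n,m)=\|(EZ)^+\|^2 .$$
Let $\mathrm{CR}^{\rm orth}(d,n,m)$ be the supremum of the rate of the strategy of Section 2.2 over $\sigma$ and positive weights.

#### 3.2.1 Finite Dimension Results

**THEOREM 2.** *For $2\le n\le d$ and $0\le m\le n$,*
$$\mathrm{CR}^{\rm orth}(d,n,m)\ge-\frac1{2(n+m)}\ln\Big(1-\frac{A(n,m)}d\Big).$$

PROOF. The surviving directions are orthonormal, and their sorted products with $G$ form $Z$. With $b=\sigma w$, this gives
$$\|\theta-S\|^2=1-2\langle b,Z\rangle/\|G\|+\|b\|^2 .\tag{5}$$
Since $Z/\|G\|$ is a function of $\theta$, its mean is $EZ/E\|G\|$. Take $b=(EZ)^+/\sqrt d$. As $E\|G\|\le\sqrt d$, we obtain $E\|\theta-S\|^2\le1-A(n,m)/d$. Jensen's inequality completes the proof. □

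#### 3.2.2 Asymptotic Results

For $r\in[0,1]$, let
$$c(r)=\frac12+\int_{-\infty}^{\Phi^{-1}(\min(r,1/2))}x^2\varphi(x)\,dx .$$

**LEMMA 2.** *(a) $A(n,\lfloor n/2\rfloor)\ge n-V_n$.*

*(b) If $n\to\infty$ and $m/n\to r$, then $A(n,m)/n\to c(r)$, and $\|Z^+\|^2/n\to c(r)$ in probability.*

PROOF. Let $a=a^{(n)}$. The Lipschitz property gives $E\|Z-\Psi_m(a)\|^2\le V_n$.

(a) The minimum of $E\|Z-b\|^2=n-2\langle b,EZ\rangle+\|b\|^2$ over $b\ge0$ is $n-A(n,m)$. For $m=\lfloor n/2\rfloor$, the vector $b=\Psi_m(a)$ is nonnegative, so this minimum is at most $V_n$.

(b) The number $\|\Psi_m(a)^+\|^2$ is the sum of $a_i^2$ over all $i$ with $i\le m$ or $i>n/2$. By (3), this sum divided by $n$ tends to the integral of $(\Phi^{-1})^2$ over $(0,r]\cup(1/2,1)$, which is $c(r)$. Both $\sqrt{A(n,m)}$ and $\|Z^+\|$ differ from $\|\Psi_m(a)^+\|$ by at most $\sqrt{V_n}=o(\sqrt n)$ in $L^2$. □

The lemma also applies to independent Gaussian mutations.

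**COROLLARY 1** (Conjecture 1 of [2]). *Consider the algorithm of [2] with $n$ independent and $m$ selectively mirrored offspring and positive weights. As $n\to\infty$ and $m/n\to r\in[0,1]$, its optimal value of $\lim_{d\to\infty}d\cdot\mathrm{CR}$ tends to $c(r)/(2(1+r))$.*

PROOF. In our sign convention, [2, Theorem 4] states that the step-size $\sigma/d$ gives $\lim_d d\cdot\mathrm{CR}=(\langle b,EZ\rangle-\|b\|^2/2)/(n+m)$, where $b=\sigma w$. The maximum over $b\ge0$ is $A(n,m)/(2(n+m))$. Now apply Lemma 2(b). □

With orthogonal mutations, this limit is the case $\alpha=0$ of the following theorem.

**THEOREM 3.** *(a) If $n\to\infty$, $n/d\to\alpha\in[0,1)$ and $m/n\to r$, then*
$$d\cdot\mathrm{CR}^{\rm orth}(d,n,m)\to-\frac{\ln(1-\alpha c(r))}{2\alpha(1+r)},$$
*where the right side is extended by continuity to $\alpha=0$.*

*(b) As $d\to\infty$, $\ \max_{n,m}d\cdot\mathrm{CR}^{\rm orth}(d,n,m)=(\frac13+o(1))\ln d$. This is attained by $n=d$ and $m=\lfloor d/2\rfloor$.*

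PROOF. Let $D=-\ln\|\theta-S\|$. Minimizing (5) pointwise over $b\ge0$ gives
$$2D\le-\ln\Big(1-\frac{\|Z^+\|^2}{\|G\|^2}\Big)\le\frac{\sum_{i\le n}G_i^2}{\sum_{i>n}G_i^2}.\tag{6}$$

(a) The lower bound follows from Theorem 2 and Lemma 2(b). For the upper bound, multiply (6) by $d/n$. The middle term then tends to $-\ln(1-\alpha c(r))/\alpha$ in probability. It is nonnegative and the right term is bounded in $L^2$, so its mean converges as well.

(b) Theorem 2 and Lemma 2(a) give
$$d\cdot\mathrm{CR}^{\rm orth}(d,d,\lfloor d/2\rfloor)\ge\tfrac13\ln(d/V_d),\tag{7}$$
which is $(\frac13-o(1))\ell$ by (3).

For the upper bound, take any sequence of parameters and pass to a subsequence with $n/d\to\alpha$ and $m/n\to r$. Since $\lambda\le2d$, (4) gives $E(D^+)^2=O(\ell^2)$. By the Cauchy–Schwarz inequality, an event of probability $o(1)$ contributes $o(\ell)$ to $ED^+$. There are three cases.

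- If $\alpha<1$, then (6) gives $2ED\le n/(d-n-2)$, so $d\cdot\mathrm{CR}\le O(1)$.
- If $\alpha=1$ and $r<1/2$, the middle term of (6) tends in probability to $-\ln(1-c(r))<\infty$. Hence $d\cdot\mathrm{CR}\le o(\ell)$.
- Let $\alpha=1$ and $r\ge1/2$. Every ranking gives $\|S\|_1=\sigma$, so $\|\theta-S\|\ge|\|\theta\|_1-\sigma|/\sqrt d$. By the central limit theorem and the delta method, $\|\theta\|_1-\sqrt{2d/\pi}$ tends in law to a centered normal variable of variance $1-3/\pi>0$. Hence $\Pr(|\|\theta\|_1-\sigma|\le1/\ell)\to0$ uniformly in $\sigma$. It follows that $ED\le(\frac12+o(1))\ell$, while $\lambda\ge(\frac32-o(1))d$. □

The best fraction of mirrored offspring thus moves from about 19% for independent mutations to 50% for orthogonal ones.

### 3.3 Simplex Sampling

**THEOREM 4.** *For $2\le\lambda\le d+1$, the strategy (1) satisfies*
$$\mathrm{CR}\ge-\frac1{2\lambda}\ln\Big(1-\frac{\lambda-V_\lambda}d\Big).$$

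PROOF. The projection of $G$ onto $H$ is distributed as that of a standard normal vector $\mathcal N\in\mathbb R^\lambda$, and the offspring are ranked as the coordinates of $\mathcal N$. By (1), $S\in H$ has the entry $a_i/\sqrt d$ at the position of rank $i$. Hence $\|S\|^2=\|a\|^2/d$ and $E\langle S,G\rangle=\|a\|^2/\sqrt d$.

Since $S$ is a function of $\theta$, we get $E\langle S,\theta\rangle=E\langle S,G\rangle/E\|G\|\ge\|a\|^2/d$. Thus $E\|\theta-S\|^2\le1-\|a\|^2/d$, and Jensen's inequality applies. □

Since $V_\lambda=o(\lambda)$, this bound meets Theorem 1(b).

**COROLLARY 2.** *If $\lambda\to\infty$ and $\lambda/d\to\alpha\in[0,1)$, the optimal value of $d\cdot\mathrm{CR}$ over all rank-based strategies with $\lambda$ offspring tends to $-\ln(1-\alpha)/(2\alpha)$, read as $1/2$ at $\alpha=0$. Simplex sampling attains this limit with one batch and positive weights.*

For $\lambda=d$, Theorem 4 gives
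$$d\cdot\mathrm{CR}\ge\tfrac12\ln(d/V_d).\tag{8}$$
Asymptotically, this is half of the bound in Theorem 1(a). Graded mirroring closes the gap.

### 3.4 Graded Mirroring

Call $\sqrt d\,\langle v,\theta\rangle$ the *value* of a unit vector $v$. Let $y_1<\dots<y_d$ be the values of $u_1,\dots,u_d$. Then
$$y=\frac{\sqrt d}{\|G\|}\operatorname{sort}(G),\qquad\sum_iy_iu_i=\sqrt d\,\theta,\qquad\sum_iy_i^2=d .\tag{9}$$
From here on, $d$ is large and all implied constants are absolute.

**LEMMA 3.** *With probability $1-O(1/\ell)$, the following hold together.*

1. $\|\theta-g\|^2\le\ell^2/d$.
2. $|y_i|\le\ell/2$ *for all $i$.*
3. $y_{i+1}-y_i\le\ell^2/d$ *whenever $i,i+1\in[d/3,2d/3]$.*
4. *Every interval of length $\delta$ contains at most $4\ell^4$ of the $y_i$.*

PROOF. We have $\|\theta-g\|\le2\|\operatorname{sort}(G)-a\|/\|a\|$, so $E\|\theta-g\|^2\le4V_d/(d-V_d)$. By (3) and Markov's inequality, property 1 fails with probability $O((\ln\ell)/\ell^2)$.

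Except with exponentially small probability, $\sqrt d/\|G\|\in[1/2,2]$, and the order statistics of $G$ with index in $[d/3,2d/3]$ lie in $[-1,1]$. Outside this exceptional event we argue as follows.

Property 2 holds if $\max_i|G_i|\le\ell/4$. This fails with probability at most $2de^{-\ell^2/32}$.

For property 3, cut $[-1,1]$ into equal cells of length between $\ell^2/(8d)$ and $\ell^2/(4d)$. It suffices that every cell contains some $G_i$. A given cell is empty with probability at most $e^{-\varphi(1)\ell^2/8}$.

For property 4, cover $[-\ell/4,\ell/4]$ by consecutive cells of length $2\delta$. It suffices that every cell contains at most $2\ell^4$ of the $G_i$. Each count is binomial with mean at most $\ell^4$. By Chernoff's bound, it exceeds $2\ell^4$ with probability at most $e^{-\ell^4/3}$.

In both cases there are $O(d)$ cells, so a union bound finishes the proof. □

**LEMMA 4.** *In Algorithm 1, $\lambda=d(1+O(\ell^{-3}))$ and $\sigma=O(\ell^4\sqrt d)$. On the event of Lemma 3,*
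$$\|\theta-S\|=O(\ell^{13/2}/d).$$

PROOF. The first sum in $P$ has norm $O(d^{3/2})$. The coefficient of $g$ is positive and of order $O(d^{3/2}/\ell^2)$. Hence $\|P\|=O(d^{3/2})$, $K=O(\sqrt d)$ and $\Omega=O(d^2)$, which gives the claims on $\lambda$ and $\sigma$. Now assume properties 1–4.

*Values of the pairs.* Property 1 gives $1-\langle g,\theta\rangle\le\ell^2/(2d)$. The value of $p_j$ is $\langle\pi_j,y\rangle$. The three entries of $\pi_j$ sum to zero, so this value is $O(\ell^2/d)$ by property 3. As $|t_j|\le\ell$,
$$\big|\sqrt d\,\langle v_j^\pm,\theta\rangle-t_j\big|=O(\ell^3/d)\le\delta/4 .\tag{10}$$

*The copies of $-P/\|P\|$ are the $K$ worst offspring.* Since $\sum_ia_i=0$,
$$\sum_ii\,a_i=\frac12\sum_{i<i'}(a_{i'}-a_i)=\frac12\binom d2E|G_1-G_2|=\frac{d(d-1)}{2\sqrt\pi}.$$
Using $\|a\|\le\sqrt d$, we get
$$\langle P,g\rangle\ge\frac{\sum_ii\,a_i}{\|a\|}\ge\frac{\sqrt d\,(d-1)}{2\sqrt\pi}.$$
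By property 1 and $\|P\|=O(d^{3/2})$, the value of $-P/\|P\|$ is at most $-c_0\sqrt d$ for an absolute constant $c_0>0$. All other values are at least $-\ell-1$. The $K$ copies therefore receive the first $K$ weights.

For any other offspring direction $v$, let $\rho(v)$ be the number of vectors among the $u_i$ and $v_j^\pm$ that rank below it. Its weight is $(d+\rho(v))/\Omega$. Consequently,
$$\frac{2\sqrt d}\delta\,S=-P+\sum_i\big(d+\rho(u_i)\big)u_i+\sum_{j,\pm}\big(d+\rho(v_j^\pm)\big)v_j^\pm .\tag{11}$$
Below, an $O(\cdot)$ term in a vector identity bounds the Euclidean norm.

*The orthogonal offspring.* By (10) and property 2, the number of vectors $v_j^\pm$ below $u_i$ is $2(M+y_i/\delta)+O(1)$. Hence $\rho(u_i)=i+2M+2y_i/\delta+O(1)$, and (9) gives
$$\sum_i\big(d+\rho(u_i)\big)u_i=\sum_i(d+2M+i)\,u_i+\frac{2\sqrt d}\delta\,\theta+O(\sqrt d).\tag{12}$$

*The mirrored pairs.* Let $F(t)=\#\{i:y_i<t\}$. By (10) and property 4,
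$$\rho(v_j^\pm)=2(j+M)+F(t_j)+O(\ell^4).$$
In the last sum of (11), the coefficient of each $p_j$ is therefore $O(\ell^4)$, because the main terms of $v_j^+$ and $v_j^-$ cancel. The $p_j$ are orthonormal, so together they contribute $O(\ell^4\sqrt M)=O(\ell^{5/2}\sqrt d)$.

Since $\sum_jt_j=0$, the coefficient of $g$ in that sum is
$$\frac1{\sqrt d}\Big(4\delta\sum_jj^2+2\sum_jt_jF(t_j)+O(MT\ell^4)\Big).$$
For $|x|<T$, summing an arithmetic progression gives $\sum_{j:\,t_j>x}t_j=(T^2-x^2)/(2\delta)+O(T)$. The identity $\sum_iy_i^2=d$ now makes the main term deterministic:
$$2\sum_jt_jF(t_j)=2\sum_i\sum_{j:\,t_j>y_i}t_j=\frac{d(T^2-1)}\delta+O(dT).$$
As $MT\ell^4+dT=O(d\ell^2)$, we conclude that
$$\sum_{j,\pm}\big(d+\rho(v_j^\pm)\big)v_j^\pm=\frac1{\sqrt d}\Big(4\delta\sum_jj^2+\frac{d(T^2-1)}\delta\Big)g+O(\ell^{5/2}\sqrt d).\tag{13}$$

Insert (12) and (13) into (11). The two parts of $P$ cancel, which leaves $S=\theta+O(\delta\ell^{5/2})=\theta+O(\ell^{13/2}/d)$. □

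**THEOREM 5.** *For all sufficiently large $d$, the ES with graded mirroring, which uses two batches and fixed positive weights, satisfies (2) on every spherical function with*
$$\mathrm{CR}\ge\frac{\ln d-7\ln\ln d}d .$$
*Consequently, for every fixed $s\ge2$, the supremum $\mathrm{CR}^{\rm opt}$ over all rank-based strategies with at most $s$ batches and any population size satisfies*
$$\ln d-7\ln\ln d\ \le\ d\cdot\mathrm{CR}^{\rm opt}\ \le\ \ln d+\ln(2s)+1+o(1).$$

PROOF. On the event of Lemma 3, Lemma 4 gives $\ln\|\theta-S\|\le-\ell+\frac{13}2\ln\ell+O(1)$. The complement has probability $O(1/\ell)$, and there $\ln\|\theta-S\|\le\ln(1+\sigma)=O(\ell)$. By Lemma 1,
$$\lambda\,\mathrm{CR}\ge\ell-\tfrac{13}2\ln\ell-O(1).$$
Dividing by $\lambda=d(1+O(\ell^{-3}))$ proves the lower bound. The upper bound is Theorem 1(a). □

### 3.5 Graded Mirroring Without the Scale-Invariant Step-Size

A contraction by a factor of nearly $d$ per iteration requires an accurate value of $\|X_k\|$. A short line search can supply it.

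The rankings in Algorithm 1 do not depend on the common length of the mutations. We may therefore obtain $g$ and $S$ from offspring at distance one from $X_k$. Let $\gamma_k=\langle g,\theta\rangle$ and $\tau_k^*=\gamma_k\|X_k\|$. From $a_i=-a_{d+1-i}$ and $\|a\|\le\sqrt d\,a_d$ we get, almost surely,
$$\gamma_k\ge\frac{a_d(y_d-y_1)}{\|a\|\sqrt d}\ge\frac{|\theta_1-\theta_2|}{\sqrt d}>0 .\tag{14}$$

For $\tau>0$, the point $X_k+2\tau O_kg$ is better than $X_k$ exactly when $\tau<\tau_k^*$. Start from $\tau_{k-1}$, with $\tau_{-1}=1$. Doubling or halving, followed by bisection, finds $\tau_k$ with $|\tau_k/\tau_k^*-1|\le1/d$ in $O(\ell+|\ln(\tau_k^*/\tau_{k-1})|)$ sequential evaluations. Set $X_{k+1}=X_k+\tau_kO_kS$.

**THEOREM 6.** *Let $\Lambda_k$ count all evaluations in the first $k$ iterations of this algorithm. For all sufficiently large $d$, almost surely,*
$$\liminf_{k\to\infty}\frac1{\Lambda_k}\ln\frac{\|X_0\|}{\|X_k\|}\ge\frac{\ln d-7\ln\ln d}d .$$

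PROOF. The vector $S$ takes finitely many values, so almost surely no iterate equals zero. Put $D_k=\ln(\|X_0\|/\|X_k\|)$. We have
$$\frac{\|X_{k+1}\|}{\|X_k\|}\le\xi_k:=\|\theta-S\|+(1-\gamma_k+1/d)\,\|S\| .$$
The pairs $(\xi_k,\gamma_k)$ are independent and identically distributed. Always $\xi_k\le1+3\sigma$, and $\xi_k=O(\ell^{13/2}/d)$ on the event of Lemma 3. The estimate in the proof of Theorem 5 and the law of large numbers give
$$\liminf_kD_k/k\ge\Delta:=\ell-\tfrac{13}2\ln\ell-C_1$$
for an absolute constant $C_1$.

Summing the costs of the line searches yields
$$\Lambda_k\le k\lambda+O\Big(k\ell+\big|\ln\|X_0\|\big|+\sum_{i<k}|\ln\gamma_i|+\sum_{i<k}|D_{i+1}-D_i|\Big).$$
By (14), $E|\ln\gamma_i|=O(\ell)$. The last sum is at most $D_k+2k\ln(1+3\sigma)$. Hence, almost surely,
$$\limsup_k\frac{\Lambda_k}{D_k}\le\frac{\lambda+O(\ell)}\Delta+O(1)=\frac d\Delta\big(1+O(\ell^{-3})\big),$$
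which implies the claim. □

## 4. NUMERICAL VALUES

Theorems 5 and 6 are asymptotic, and Algorithm 1 is not tuned for moderate $d$. The bounds (7) and (8) hold in every dimension and can be evaluated from tables of normal order statistics [6]. The last two columns below are the resulting lower bounds on $d\cdot\mathrm{CR}$.

| $d$ | $V_d$ | Orthogonal selective mirroring (7) | Simplex sampling (8) |
|---|---|---|---|
| 10 | 2.086 | 0.52 | 0.78 |
| 20 | 2.322 | 0.71 | 1.07 |

Both strategies use positive weights, and in dimension 10 both already exceed the limiting values $0.390$ and $0.5$ of [2] and [1].

## 5. SUMMARY AND CONCLUSION

The value $0.390$ conjectured in [2] is the true large-population limit for selective mirroring of independent mutations. With dependent mutations of equal length, positive weights reach $1/2$ for large populations of size $o(d)$ and $-\ln(1-\alpha)/(2\alpha)$ for populations of size $\alpha d$ with $\alpha<1$. Both values are optimal. With $(1+o(1))d$ offspring, graded mirroring reaches $d\cdot\mathrm{CR}=(1+o(1))\ln d$. For a bounded number of batches, no other population size or use of the ranking improves this leading term.

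All results concern spherical functions. Graded mirroring depends on their geometry and does not use pairwise selection, and we make no claim about its behavior within the CMA-ES. Two questions remain open. One is whether a loss of order $\ln\ln d$ in Theorem 5 is necessary. The other is whether fixed weights with a single batch can exceed the constant $\frac12$ in (8).
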